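# How Often Do the Utilitarian and Rawlsian Stable Matchings Agree?

Claude

*Autonomous unpublished manuscript*

## Abstract

A stable matching can be chosen to maximize total utility or to maximize the utility of the worst-off participant. Hosseini and Zhang give a separate bandit algorithm for each objective and test both on uniformly random markets. We ask how often one matching serves both objectives in these markets. With $N$ participants per side, we prove that the utilitarian-optimal stable matching is *exactly* maximin with probability tending to $2\ln 2-1\approx 0.386$. We also find the limit law of the maximin value, which is the average of two independent Gumbel variables, and we determine how much each objective costs the other. These results follow from a Poisson limit for the worst-off participants that holds simultaneously over all stable matchings near the middle of the lattice. Consequently, the utilitarian learner has nearly logarithmic Rawlsian regret in about $38.6\%$ of large markets. In almost all the others, no learner that converges to stability has sublinear regret for both objectives.

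## 1 Introduction

A two-sided market, such as a market for jobs or school seats, can have many stable matchings, and the platform must select one. Deferred acceptance (DA) selects the best one for the proposing side [Gale and Shapley, 1962]. Two classical rules treat the sides equally. The *utilitarian* rule maximizes the sum of utilities [Irving et al., 1987]. The *Rawlsian*, or *maximin*, rule maximizes the smallest utility [Gusfield, 1987].

Hosseini and Zhang [2024] study both rules when the two sides, called agents and arms, must learn their utilities. They treat the objectives as largely unrelated and design one algorithm for each. In their experiments, each participant's utilities are an independent random permutation of $1,\dots,N$. We ask whether a platform facing such a market has to choose between the objectives at all. A small market can go either way.

**Example 1.** Let $a_3,b_3$ rank each other first, and likewise $a_4,b_4$. The other lists are

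$$
\begin{aligned}
a_1&: b_1\succ b_3\succ b_2\succ b_4, &\qquad b_1&: a_3\succ a_4\succ a_2\succ a_1,\\
a_2&: b_2\succ b_1\succ b_3\succ b_4, & b_2&: a_1\succ a_2\succ a_3\succ a_4.
\end{aligned}
$$

There are two stable matchings. The one containing $(a_1,b_1)$ has total rank 12 and worst rank 4. The one containing $(a_1,b_2)$ has total rank 13 and worst rank 3. So the objectives disagree. If $b_1$ moves $a_2$ to the top of its list, the second matching is optimal for both.

In a large market, one objective depends on $2N$ utilities and the other on a single utility. One might therefore expect exact agreement to become rare. We show that it does not.

**Our contributions.** Our main result, Theorem 2, gives the following limits as $N\to\infty$.

- The utilitarian-optimal stable matchings are maximin with probability tending to $2\ln2-1$.
- The worst rank in a maximin stable matching is $\sqrt N(\ln N+X_N)$, where $X_N$ converges in law to the *average* of two independent Gumbel variables. For a utilitarian optimum, the limit is the *maximum* of two such variables.
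- Insisting on a maximin matching costs more than $v^2N^{3/2}/\ln^2N$ in total utility with probability tending to $2-2e^{2v}\ln(1+e^{-2v})$.

Theorem 3 turns these limits into statements about regret.

The proof assigns each stable matching a real *position*, which measures how much it favors the agents. The utilitarian optimum lies near position zero. As the position increases, the agents' worst rank falls and the arms' worst rank rises, and they converge to independent step functions (Theorem 1). The maximin matchings therefore fill a random interval of positions, and the objectives agree when that interval contains zero. The main difficulty is that stable matchings are only partially ordered, while a single exceptional participant can change a worst rank.

### 1.1 Related Work

The closest work is Pittel [1992]. He proved the *law of hyperbola*: in a random market, the product of the two sides' total ranks is asymptotic to $N^3$ in every stable matching. He also showed that some stable matching has total rank asymptotic to $2N^{3/2}$ and worst rank of order $\sqrt N\ln N$. These first-order results do not decide whether the two optima coincide. To our knowledge, neither the probability of agreement nor a limit law for the maximin value was known. Ashlagi et al. [2023] show that ranks in a random stable matching have an approximately exponential empirical distribution, which describes typical participants rather than the worst-off one. Cooper and Manlove [2019] compare selection rules experimentally, and Desai et al. [2026] propose Nash welfare as another rule.

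Several of our tools are classical. Lemma 1 uses the integral formula of Knuth [1976] in the manner of Pittel, and it contains a version of the law of hyperbola. Algorithm 1 is a form of the rotation walk of Gusfield [1987]; Ashlagi et al. [2017] analyze a similar walk in unbalanced markets. Lemma 7 uses the rejection chains of McVitie and Wilson [1971]. The counting step in Lemma 8 adapts the observation of Knuth et al. [1990] that stable partners are records in a sequence of proposals.

Bandit learning in matching markets was developed by Das and Kamenica [2005] and Liu et al. [2020]. Recent work with uncertainty on both sides includes Basu [2025] and Athanasopoulos et al. [2026]. We use the two welfare regrets of Hosseini and Zhang [2024].

## 2 Preliminary

**Problem setup.** There are $N$ agents and $N$ arms. Each participant $p$ ranks the other side independently and uniformly at random. Write $r_p(p')$ for the rank that $p$ gives $p'$, with 1 the best. The corresponding utility is $N+1-r_p(p')$. For a perfect matching $m$, let $r_p(m)=r_p(m(p))$ and define

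$$
P(m)=\frac1N\sum_{\text{agents }a}r_a(m),\qquad Q(m)=\frac1N\sum_{\text{arms }b}r_b(m),
$$

$$
C(m)=N\big(P(m)+Q(m)\big),\qquad D(m)=\max_p r_p(m).
$$

**Stable matching.** Let $S_a(m)=\{b: a\succeq_b m(b)\}$ be the set of arms that like $a$ at least as much as their partners. The matching $m$ is *stable* if, for every agent $a$, the partner $m(a)$ is $a$'s favorite arm in $S_a(m)$. Among stable matchings, the minimizers of $C$ are *utilitarian-optimal* and the minimizers of $D$ are *maximin*.

For stable $m$, let $\operatorname{next}_m(b)$ be the first agent after $m(b)$ on $b$'s list who prefers $b$ to its own partner, if there is one. We use four known facts. The first two can be found in Gusfield and Irving [1989].

- **(F1)** Let $m,m'$ be stable. Giving each agent the better of its two partners gives each arm the worse of its two, and defines a stable matching $m\vee m'$. The opposite choice defines a stable matching $m\wedge m'$.
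- **(F2)** Let $m$ be stable. Moving every arm $b$ on a cycle of the map $b\mapsto m(\operatorname{next}_m(b))$ to $\operatorname{next}_m(b)$ gives a stable matching. This is called *eliminating* the cycle.
- **(F3)** The expected number of stable matchings is $O(N\ln N)$ [Pittel, 1989].
- **(F4)** The output of arm-proposing DA satisfies $\mathbb E\,Q\le 1+\ln N$ [Wilson, 1972].

**Rewards and bandits.** In round $t$, a learner plays a matching $m^{(t)}$ and observes each participant's utility with independent 1-subgaussian noise. For a fixed market, let $C^*$ and $D^*$ be the minima of $C$ and $D$ over stable matchings. The two regrets are

$$
\mathrm{Reg}(T)=\sum_{t\le T}\mathbb E\big[C(m^{(t)})-C^*\big],\qquad
\mathrm{Reg}^{MM}(T)=\sum_{t\le T}\mathbb E\big[D(m^{(t)})-D^*\big].
$$

**Notation.** Throughout, $N$ is large and

$$
L=\ln N,\qquad \varepsilon=N^{-1/5},\qquad \eta=N^{-1/20},\qquad k(v)=\lfloor\sqrt N e^{v/L}\rfloor .
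$$

The *height* of a rank $r$ is $r/\sqrt N-L$. Let $\alpha(m)$ be the height of the agents' worst rank in $m$, and let $\beta(m)$ be that of the arms' worst rank.

An event holds *with high probability* (w.h.p.) if its probability tends to 1. It holds *with overwhelming probability* (w.o.p.) if its probability is $1-N^{-\omega(1)}$. We write $G,G'$ for independent Gumbel variables, so that $\mathbb P(G\le x)=\exp(-e^{-x})$.

## 3 Locating the Utilitarian-Optimal Stable Matching

### 3.1 Regular Markets

Fix a stable matching $m$. The *segment* of an arm $b$ consists of the agents after $m(b)$ on its list, up to and including $\operatorname{next}_m(b)$. The *trail* of $m$ is the sequence of arms

$$
c_1=b_1,\qquad c_{i+1}=m(\operatorname{next}_m(c_i)),
$$

stopped just before the first repetition. If the required next agents exist, the trail ends in a cycle.

**Lemma 1 (Regularity).** *W.o.p., every stable matching $m$ satisfies the following.*

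- **(R1)** *If $Q(m)<N^{0.45}$, then $P(m)>N^{0.54}$.*
- **(R2)** *If $N^{0.45}\le Q(m)\le N^{0.55}$, then $P(m)Q(m)=(1\pm\varepsilon)N$, and $|S_a(m)|=(1\pm\varepsilon)Q(m)$ for every agent $a$.*
- **(R3)** *If $Q(m)\le2\sqrt N$, then $\operatorname{next}_m(b)$ exists for every $b$, the trail has at most $3N^{3/4}$ arms, and each agent lies in the segments of at most $N^{0.3}$ arms of the trail.*

The proof is in Appendix A.1. A market with these properties is called *regular*.

**Definition 1 (Position).** A stable matching $m$ is *central* if $P(m),Q(m)\le N^{0.51}$. Its *position* is
$$u(m)=\frac L2\ln\frac{Q(m)}{P(m)}.$$

In a regular market, (R1) and (R2) show that every central matching has $Q(m)\ge N^{0.48}$ and

$$
Q(m)=(1\pm\varepsilon)\sqrt N e^{u(m)/L},\qquad C(m)=(1\pm\varepsilon)\,2N^{3/2}\cosh\frac{u(m)}L. \tag{1}
$$

The strict convexity of the hyperbola forces any two central matchings to be nearly comparable.

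**Lemma 2.** *In a regular market, let $m,m'$ be stable with $N^{0.48}\le Q(m)\le Q(m')\le N^{0.52}$. Then*

$$
Q(m)-Q(m\wedge m')=Q(m\vee m')-Q(m')\le2\sqrt\varepsilon\,Q(m).
$$

*Proof.* By (F1), each of $P$ and $Q$ has the same sum over $m\wedge m',m\vee m'$ as over $m,m'$. This gives the equality. Call the common value $d$, and write $Q=Q(m)$ and $Q'=Q(m')$.

By (R2), $P(m\wedge m')\le P(m)+P(m')\le4N^{0.52}$, so (R1) gives $Q-d\ge N^{0.45}$. Also $Q'+d\le2N^{0.52}$. Thus (R2) applies to all four matchings, and the identity for $P$ yields

$$
\frac{4\varepsilon}{Q-d}\ \ge\ \frac1{Q-d}+\frac1{Q'+d}-\frac1Q-\frac1{Q'}\ \ge\ \frac d{Q(Q-d)}-\frac d{Q^2}=\frac{d^2}{Q^2(Q-d)}.\qquad\square
$$

### 3.2 The Sweep Algorithm

The following procedure is a tool for the analysis. It crosses the lattice in small steps while revealing little about the agents' ranks.

> **Algorithm 1: Sweep**
>
> 1. Run arm-proposing DA, always letting the free arm of lowest index propose. Call the result $m$.
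> 2. Follow the trail of $m$, with each arm on it scanning its list to find its next agent. Stop if some arm has none.
> 3. Eliminate the cycle at the end of the trail, update $m$, and return to step 2.

**Algorithm description.** Agent $a$ *inspects* arm $b$ the first time that $b$ proposes to $a$ or scans $a$. Let $U_{a,i}$ be the rank that $a$ gives its $i$-th inspected arm. After the algorithm stops, complete each row of $U$ using the remaining arms in index order.

Given the past, each new entry is uniform among the unused ranks of its row. Hence **the rows of $U$ are independent uniform permutations, independent of the arms' lists**. The algorithm uses $U$ only to compare inspected entries of the same row.

For fixed $v\in\mathbb R$, let $m_v$ be the first matching of the sweep with $Q\ge k(v)$. Let $t_a$ be the number of arms that $a$ has inspected once the trail of $m_v$ has been followed. Call $a$ *pending* if $a=\operatorname{next}_{m_v}(b)$ for some arm $b$ on that trail.

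### 3.3 Analysis

**Lemma 3.** *Fix $v$. W.h.p., the following hold.*

1. *The matching $m_v$ exists and is central, and $u(m_v)=v+O(\varepsilon L)$.*
2. *Every agent has $k(v-\eta)\le t_a\le k(v+\eta)$, and at most $3N^{3/4}$ agents are pending.*
3. *The rank $r_a(m_v)$ is the smallest of $U_{a,1},\dots,U_{a,t_a}$ if $a$ is not pending, and is one of the three smallest otherwise.*

*Proof.* Assume that the market is regular. By (F4), the sweep starts with $Q<k(v)$ w.h.p. While $Q\le2\sqrt N$, (R3) shows that the sweep continues and that each elimination raises $Q$ by at most $N^{0.3}=\varepsilon\sqrt N$. So $Q(m_v)=(1+O(\varepsilon))k(v)$, and (R2) gives part 1.

We claim that, after the trail of $m$ has been followed, $a$ has inspected exactly $S_a(m)$ and the trail arms whose segments contain $a$. This holds for the output of DA. For the inductive step, let the trail be $c_1,\dots,c_l$, with cycle $c_j,\dots,c_l$. Elimination absorbs the segments of the cycle arms into the sets $S_a$. It makes no agent worse off, and it leaves the partners of $c_1,\dots,c_{j-1}$ unchanged. These arms therefore begin the new trail, and their new segments contain their old ones. This proves the claim.

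By (R2) and (R3), it follows that $t_a=(1+O(\varepsilon))k(v)$. Since $\varepsilon=o(\eta/L)$, part 2 follows.

Finally, suppose that $a$ prefers an inspected arm $b$ to $m_v(a)$. By stability, $b\notin S_a(m_v)$. So $b$ is a trail arm with $\operatorname{next}_{m_v}(b)=a$. All trail arms except the last have distinct next agents, so there are at most two such $b$. $\square$

**Lemma 4.** *Suppose that the market is regular and has a central matching with $|u|\le\varepsilon L^2$. Then every utilitarian-optimal stable matching is central and has $|u|\le\eta$.*

*Proof.* By (1), $C^*\le(1+2\varepsilon)2N^{3/2}$. So every optimum is central and has $\cosh(u/L)\le1+4\varepsilon$. Hence $|u|\le L\sqrt{8\varepsilon}\le\eta$. $\square$

## 4 Locating the Maximin (Rawlsian) Stable Matchings

### 4.1 The Worst-Off Agents along the Sweep

Let $\Pi$ be a Poisson process on $\mathbb R^2$ with intensity $e^{-s-x}\,ds\,dx$, and define

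$$
A(v)=\max\{x:(s,x)\in\Pi,\ s>v\}.
$$

A point $(s,x)$ represents an agent who stays at height $x$ until the sweep reaches position $s$. Note that $A(v)$ has the law of $G-v$. The finite counterpart of $A$ is

$$
A_N(v)=\max_aH_a(v),\qquad\text{where}\quad H_a(v)=\frac{\min_{i\le k(v)}U_{a,i}}{\sqrt N}-L .
$$

Fix $w$ so that the finitely many positions under discussion lie in $(-w,w)$. Let $\mathcal G$ be the $\sigma$-field generated by the arms' lists and by the *relative order* of the first $k(w)$ entries in each row of $U$.

Consider the event that the sweep finishes the trail of $m_v$ with at most $k(w)$ inspections per agent and at most $3N^{3/4}$ pending agents. This event belongs to $\mathcal G$, and it holds w.h.p. by Lemma 3. On it, $\mathcal G$ determines $m_v$, the pending agents, and $\beta(m_v)$. The next lemma shows that $\mathcal G$ nevertheless says almost nothing about the agents' worst ranks.

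**Lemma 5.** *Fix positions $v,v',v_j$ and heights $x,x_j$, where $j$ ranges over a finite set.*

1. *$N\,\mathbb P(H_a(v)>x)\to e^{-v-x}$, locally uniformly in $(v,x)$.*
2. *W.h.p., every agent with $H_a(v-\eta)>x$ has $H_a(v-\eta)=H_a(v+\eta)$.*
3. *$\lim_{\gamma\downarrow0}\limsup_N\mathbb P\big(0<|A_N(v)-A_N(v')|<\gamma\big)=0$.*
4. *$\mathbb P\big(A_N(v_j)\le x_j\ \forall j\mid\mathcal G\big)\to\mathbb P\big(A(v_j)\le x_j\ \forall j\big)$ in probability.*
5. *Take any $\mathcal G$-measurable set of at most $3N^{3/4}$ agents. W.h.p., each of them has at least three entries of height at most $x$ among its first $k(-w)$ entries.*

This lemma concerns only independent permutations, and we prove it in Appendix A.2.

**Lemma 6.** *Fix $v,x$. W.h.p., for every agent $a$, the height of $r_a(m_v)$ equals $H_a(v)$ whenever either exceeds $x$. In particular, $\alpha(m_v)=A_N(v)$ w.h.p.*

*Proof.* If $a$ is not pending, Lemma 3 places its height between $H_a(v+\eta)$ and $H_a(v-\eta)$, so Lemma 5(2) applies. If $a$ is pending, both heights are at most $x$ by Lemmas 3 and 5(5). For the last claim, let $x\to-\infty$ and use the tightness of $A_N(v)$, which follows from Lemma 5(4). $\square$

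### 4.2 From the Sweep to All Stable Matchings

The sweep visits only one chain of stable matchings. We now show that leaving this chain neither helps nor hurts the worst-off agent.

**Lemma 7.** *Fix $v$. W.h.p., every central $m$ with $u(m)\le v+\eta$ has $\alpha(m)\ge\alpha(m_v)$.*

*Proof.* Let $a$ be the worst-off agent of lowest index in $m_v$. By Lemma 6 and its proof, w.h.p. $a$ is not pending and $r_a(m_v)\le2L\sqrt N$. We may also assume regularity and the conclusions of Lemma 3.

Start from $m_v$ and let $a$ reject its partner. Continue arm-proposing DA, with $a$ rejecting every proposal, until some arm exhausts its list. Call this process the *rejection chain*.

Suppose that $m$ violates the lemma, and put $m'=m\vee m_v$. Then $a$ strictly prefers $m'$ to $m_v$. By (1) and Lemma 2, $Q(m')\le(1+O(\eta/L))Q(m_v)$. Since $S_a(m_v)\subseteq S_a(m')$, (R2) gives

$$
|S_a(m')\setminus S_a(m_v)|\le\eta\sqrt N .
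$$

Consider the first time in the chain that an arm $b$ is rejected by $m'(b)$. Such a time exists because the chain ends with an exhausted list. If $m'(b)\ne a$, then $m'(b)$ holds an arm $b'$ that it prefers to $b$. The arm $b'$ has not been rejected by $m'(b')$, so it prefers $m'(b)$ to $m'(b')$. This contradicts the stability of $m'$.

Hence $b=m'(a)$. All proposers to $a$ up to this time lie in $S_a(m')\setminus S_a(m_v)$. So $a$ prefers one of its first $\eta\sqrt N$ proposers in the chain to $m_v(a)$.

To bound the probability of this event, condition on the arms' lists and on all ranks inspected through the trail of $m_v$. These determine $a$. Condition also on the lists of all other agents. The chain is now determined, while the uninspected ranks of $a$ remain uniformly arranged. No inspected arm beats $m_v(a)$, because $a$ is not pending. The probability is therefore at most

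$$
\eta\sqrt N\cdot\frac{2L\sqrt N}{N-t_a}=O(\eta L)=o(1).\qquad\square
$$

The opposite inequality must hold for all agents at once. We prove it by a first-moment bound with the exact constant.

**Lemma 8.** *Fix $v$. W.h.p., every central $m$ with $u(m)\ge v-\eta$ has $\alpha(m)\le\alpha(m_v)$.*

*Proof.* Fix $x$ and put

$$
r=\lfloor\sqrt N(L+x)\rfloor,\qquad q=(1-\eta)k(v),\qquad k_0=\lfloor(1-2\eta)k(v)\rfloor .
$$

In a regular market, the matchings in the statement have $Q\in[q,N^{0.51}]$. Let $W$ be the set of pairs $(a,b)$ with $r_a(b)>r$ that occur in some stable matching with $Q$ in this range. We will show that

$$
\mathbb E|W|\le e^{-v-x}+o(1). \tag{2}
$$

Fix $a$. Let $\mathcal L_b$ be the set of matchings that contain $(a,b)$ and satisfy the stability condition at every agent other than $a$. Let $\mathcal L_b'$ consist of its members with $Q\in[q,N^{0.51}]$. When $\mathcal L'_b\ne\emptyset$, define

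$$
S^b=\bigcap_{m\in\mathcal L_b'}S_a(m).
$$

None of these objects depends on $a$'s list. If $a$ ranks $b$ first, then $\mathcal L_b$ is the set of stable matchings containing $(a,b)$. Thus $\mathcal L_b$ is closed under $\wedge$. If it is nonempty, it has a member $\underline m_b$ that is best for all arms. Note also that $S_a(m\wedge m')=S_a(m)\cap S_a(m')$.

*Step 1: W.o.p., every $S^b$ has at least $k_0$ elements.* Suppose that $a$ ranks $b$ first and the market is regular. Choose at most $N$ members of $\mathcal L'_b$ whose sets $S_a$ intersect in $S^b$. Take their meet along a balanced binary tree. Lemma 2 and (R2) give

$$
|S^b|\ge(1-\varepsilon)(1-2\sqrt\varepsilon)^{\lceil\log_2N\rceil}q\ge k_0 .
$$

The event that $S^b$ is defined and has fewer than $k_0$ elements is independent of $a$'s list. Since $a$ ranks $b$ first with probability $1/N$, this event has probability at most $N\,\mathbb P(\text{not regular})$. A union bound over $b$ completes the step.

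*Step 2: Few of the sets are small.* Let $b\ne b'$ have nonempty $\mathcal L_b$ and $\mathcal L_{b'}$, and suppose that $b\notin S_a(\underline m_{b'})$. If $a$ ranks $b$ first and $b'$ second, then both $\underline m_b$ and $\underline m_{b'}$ are stable. Their meet matches $a$ to $b'$, so it equals $\underline m_{b'}$. Hence
$$S_a(\underline m_{b'})\subseteq S_a(\underline m_b)\setminus\{b\}.$$

Now order the arms with $\mathcal L_b\ne\emptyset$ by increasing $|S_a(\underline m_b)|$. By the preceding paragraph, the set belonging to the $i$-th arm contains the first $i$ arms. Since $S^b\supseteq S_a(\underline m_b)$, the $i$-th arm has $|S^b|\ge i$ whenever $S^b$ is defined.

*Step 3: Reveal $a$'s list.* If $(a,b)\in W$, then $b$ is $a$'s favorite arm in $S^b$ and has rank above $r$. When $|S^b|=s$, this has probability at most $e^{-sr/N}/s$. By Steps 1 and 2, up to an error $N^{-\omega(1)}$, the expected number of such $b$ is at most

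$$
\sum_{i\ge1}\frac{e^{-\max(i,k_0)r/N}}{\max(i,k_0)}
\le e^{-k_0r/N}\Big(1+\frac N{k_0r}\Big)=\frac{e^{-v-x}+o(1)}N .
$$

Here we used $k_0r/N=L+v+x+o(1)$. Summing over $a$ proves (2).

*Step 4: The sweep accounts for all of $W$.* Let $W_0$ be the set of pairs $(a,b)$ of $m_v$ with $r_a(b)>r$. By Lemmas 3 and 6, there is an event $\mathcal E$ of probability $1-o(1)$ on which
$$W_0\subseteq W\qquad\text{and}\qquad |W_0|=\#\{a:H_a(v)>x\}.$$
The last count is binomial, with mean tending to $e^{-v-x}$ and bounded variance. So $\mathbb E[|W_0|\mathbf 1_{\mathcal E}]\to e^{-v-x}$. Together with (2), this gives $\mathbb E[|W\setminus W_0|\mathbf 1_{\mathcal E}]\to0$.

Thus $W=W_0$ w.h.p., and then every matching in the statement has $\alpha(m)\le\max\{\alpha(m_v),x\}$. Let $x\to-\infty$. $\square$

We can now describe both sides together. With minima taken over central matchings, define

$$
\alpha_N(v)=\min\{\alpha(m):u(m)\le v+\eta\},\qquad \beta_N(v)=\min\{\beta(m):u(m)\ge v-\eta\}.
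$$

An empty minimum is set to zero. Let $\mathcal E_N(v)$ be the event that the market is regular, some central matching has $|u-v|\le\varepsilon L^2$, and every central $m$ satisfies

$$
\begin{aligned}
u(m)\le v+\eta&\ \Longrightarrow\ \alpha(m)\ge\alpha_N(v)\ \text{ and }\ \beta(m)\le\beta_N(v),\\
u(m)\ge v-\eta&\ \Longrightarrow\ \alpha(m)\le\alpha_N(v)\ \text{ and }\ \beta(m)\ge\beta_N(v).
\end{aligned}\tag{3}
$$

Finally, let $B(v)=A'(-v)$, where $A'$ is an independent copy of $A$.

**Theorem 1.** *For each fixed $v$, the event $\mathcal E_N(v)$ holds w.h.p. The finite-dimensional distributions of $(\alpha_N,\beta_N)$ converge to those of $(A,B)$. Jointly with them, the indicators of the equalities $\alpha_N(v)=\alpha_N(v')$ and $\beta_N(v)=\beta_N(v')$ converge to the corresponding indicators for $A$ and $B$.*

*Proof.* Lemmas 3, 6 and 7 give $\alpha_N(v)=\alpha(m_v)=A_N(v)$ w.h.p. With Lemma 8, this proves the statements about $\alpha$ in (3).

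Exchanging the two sides preserves the law of the market, negates positions, and exchanges $\alpha_N(v)$ with $\beta_N(-v)$. So the statements about $\beta$ also hold, and $\mathcal E_N(v)$ holds w.h.p. Lemma 5(4) and the same symmetry give the convergence of $\alpha_N$ and $\beta_N$ separately.

By (3), $\beta_N(v)=\beta(m_v)$ w.h.p. Thus any finite collection of values of $\beta_N$ agrees w.h.p. with a $\mathcal G$-measurable vector. The conditional limit in Lemma 5(4) is deterministic, so the two limits are independent.

By Lemma 5(3) and its mirror image, each equality can be replaced by the event that the two values differ by less than $\gamma$. The probability of an error vanishes as $N\to\infty$ and then $\gamma\downarrow0$. This proves the last assertion. $\square$

### 4.3 Analysis

We first solve the maximin problem in the limit. Put $F=\max\{A,B\}$ and $F^*=\min_vF(v)$.

**Lemma 9.** *Almost surely, the minimizers of $F$ form an interval $I=[v_-,v_+]$ with $v_-<v_+$ and $v_\pm\ne0$. One of $A,B$ equals $F^*$ throughout $I$, and the other is strictly smaller there. The value $F^*$ has the law of $(G+G')/2$. For every $v\ge0$,*

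$$
\mathbb P\big(\operatorname{dist}(0,I)>v\big)=2-2e^{2v}\ln(1+e^{-2v}). \tag{4}
$$

*Proof.* The function $A$ is a right-continuous step function that decreases from $+\infty$ to $-\infty$, with finitely many jumps on bounded intervals. The function $B$ is left-continuous and increases. So the minimum of $F$ is attained, and its set of minimizers is

$$
\{A\le F^*\}\cap\{B\le F^*\}=[v_-,\infty)\cap(-\infty,v_+].
$$

Here $v_-$ is a jump of $A$ and $v_+$ is a jump of $B$. Almost surely, $A$ and $B$ share no jump and no value, and neither jumps at zero. This proves the first two assertions.

Fix $x$. The largest $s$ among points of $\Pi$ above height $x$ has the law of $G-x$. Thus the sets $\{A\le x\}$ and $\{B\le x\}$ are jointly distributed as $[G-x,\infty)$ and $(-\infty,x-G']$. They intersect exactly when $(G+G')/2\le x$. This gives the law of $F^*$.

For (4), let $(v+\tau,A(v))$ be the highest point of $\Pi$ to the right of $v$. The intensity is a product, so $\tau$ is a standard exponential variable independent of $A(v)$.

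We have $v_->v$ exactly when $F^*<A(v)$. The function $A$ is below $A(v)$ precisely on $[v+\tau,\infty)$, and $B$ is nondecreasing. So this event is $B(v+\tau)<A(v)$. Since $\mathbb P(G-G'>z)=1/(1+e^z)$,

$$
\mathbb P(v_->v)=\mathbb E\,\frac1{1+e^{2v+\tau}}=\int_0^1\frac{y\,dy}{y+e^{2v}}=1-e^{2v}\ln(1+e^{-2v}).
$$

The disjoint event $v_+<-v$ has the same probability by symmetry. $\square$

Define the utilitarian cost of insisting on a maximin matching as

$$
\Lambda=\min\{C(m):m\text{ is a maximin stable matching}\}-C^*.
$$

**Theorem 2.** *Let $m^*$ be any utilitarian-optimal stable matching. As $N\to\infty$, the following hold.*

1. *With probability tending to $2\ln2-1$, every utilitarian-optimal stable matching is maximin. With probability tending to $2-2\ln2$, none is.*

2. *In distribution,*
$$
\frac{D^*}{\sqrt N}-\ln N\ \to\ \frac{G+G'}2,\qquad \frac{D(m^*)}{\sqrt N}-\ln N\ \to\ \max\{G,G'\}.
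$$
*These are marginal limits. The joint limit is $(F^*,F(0))$.*

3. *The Rawlsian loss $(D(m^*)-D^*)/\sqrt N$ converges in distribution to $Z=F(0)-F^*$. This variable satisfies $\mathbb P(Z=0)=2\ln2-1$ and $\mathbb EZ=\ln2$.*

4. *For every $v\ge0$,*
$$
\mathbb P\Big(\Lambda>\frac{v^2N^{3/2}}{\ln^2N}\Big)\ \to\ 2-2e^{2v}\ln(1+e^{-2v}).
$$

*Proof.* Apply Skorokhod's representation theorem to the variables and indicators of Theorem 1 at all rational positions, including the indicators of $\mathcal E_N(v)$. Then draw each market conditionally on its variables. We may therefore assume that, almost surely, for all rational $v,v'$:

- $\alpha_N(v)\to A(v)$ and $\beta_N(v)\to B(v)$;
- $\mathcal E_N(v)$ holds for all large $N$;
- if $A(v)=A(v')$, then $\alpha_N(v)=\alpha_N(v')$ for all large $N$, and likewise for $B$.

Fix such an outcome. By symmetry, suppose that $A=F^*>B$ on $I$. Choose rationals

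$$
v_1<v_-<v_2<v_3<v_+<v_4 .
$$

Since $A$ does not jump at $v_+$, we can take $v_4$ close enough to $v_+$ that $A(v_4)=F^*$. Put $f_N=\alpha_N(v_2)$. Then $f_N\to F^*$, and for large $N$,

$$
\alpha_N(v_1)>f_N=\alpha_N(v_4),\qquad \beta_N(v_3)<f_N<\beta_N(v_4).
$$

Apply (3) at these four positions. For a central $m$, the height of $D(m)$ is $\max\{\alpha(m),\beta(m)\}$. This height is

- at least $f_N$ in every case;
- exactly $f_N$ if $u(m)\in[v_2,v_3]$;
- greater than $f_N$ if $u(m)\notin(v_1,v_4)$.

A stable matching that is not central has $D>N^{0.51}$, so its height exceeds $f_N$. For each rational $v\in(v_2,v_3)$, a central matching at position $v+o(1)$ exists. Hence $D^*$ has height $f_N$, and

$$
\{m\text{ central}:u(m)\in[v_2,v_3]\}\subseteq\{m\text{ maximin}\}\subseteq\{m\text{ central}:u(m)\in(v_1,v_4)\}. \tag{5}
$$

The four rationals can be taken arbitrarily close to the endpoints of $I$.

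By Lemma 4, every utilitarian optimum has $|u|\le\eta$. By (5), for large $N$ all of these optima are maximin if $0\in I$, and none is maximin otherwise. Taking $v=0$ in (4) proves part 1.

By (3) at position zero, $D(m^*)$ has height $\max\{\alpha_N(0),\beta_N(0)\}$, which tends to $F(0)$. With Lemma 9, this proves part 2.

The variable $\max\{G,G'\}$ has the law of $G+\ln2$, so $\mathbb EZ=\ln2$. Also, $Z=0$ exactly when $0\in I$. This proves part 3.

Finally, for bounded positions, (1) gives

$$
C(m)=2N^{3/2}+\big(u(m)^2+o(1)\big)\frac{N^{3/2}}{L^2}.
$$

By (5), it follows that $\Lambda L^2/N^{3/2}\to\operatorname{dist}(0,I)^2$. Equation (4) gives part 4 for $v>0$, and the case $v=0$ is part 1. $\square$

**Remark 1.** Part 1 uses only that the selected matching is central and has position $o(1)$. The same constant therefore holds for the *balanced* stable matching, which minimizes $\max\{P,Q\}$. Indeed, comparison with $m_0$ shows that this matching is central and has position $O(\varepsilon L)$ w.h.p.

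## 5 Learning Both Objectives

The Utilitarian Epoch ETC algorithm of Hosseini and Zhang [2024] works as follows. In epoch $l$, it samples every pair $\lceil\log_2(l+1)\rceil$ times by round-robin exploration. It computes a utilitarian-optimal stable matching for the means of all exploration samples, and plays that matching for $2^l$ rounds.

In the next theorem, probabilities refer to the draw of the market as $N\to\infty$. Regret is measured in each fixed market as $T\to\infty$.

**Theorem 3.**

1. *With probability tending to $2\ln2-1$, Utilitarian Epoch ETC has both $\mathrm{Reg}(T)$ and $\mathrm{Reg}^{MM}(T)$ bounded by $O_N(\log T\log\log T)$.*
2. *W.h.p., this algorithm has $\mathrm{Reg}^{MM}(T)/T\to\sqrt N\,Z_N$, where $Z_N$ depends only on the market and converges in distribution to $Z$.*
3. *With probability tending to $2-2\ln2$, every learner with $o(T)$ unstable rounds in expectation has $\mathrm{Reg}(T)+\mathrm{Reg}^{MM}(T)\ge(1-o(1))T$.*

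*Proof.* Suppose that every estimate has error less than $1/(4N)$. Then all estimated rankings are correct, and every estimated total welfare has error less than $1/2$. True welfares are integers, so the algorithm selects a true utilitarian optimum.

By epoch $l$, each pair has $\Omega(l\log l)$ samples. The estimates therefore fail this condition with probability at most $4N^2\exp(-\Omega(l\log l/N^2))$. These probabilities remain summable after multiplication by $2^l$. There are $O(\log T)$ epochs, so in expectation only $O_N(\log T\log\log T)$ rounds are spent away from utilitarian optima.

Theorem 2(1) now gives part 1. On $\mathcal E_N(0)$, all utilitarian optima have the same value of $D$, by Lemma 4 and (3). So Theorem 2(3) gives part 2.

For part 3, suppose that no stable matching is optimal for both objectives. By integrality, every stable $m$ then has $(C(m)-C^*)+(D(m)-D^*)\ge1$. The unstable rounds change the sum of the regrets by only $o(T)$. Theorem 2(1) gives the probability of this case. $\square$

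## 6 Concluding Remarks

In a large random market, the maximin stable matchings fill a random interval of positions, and that interval contains the utilitarian optimum with probability tending to $2\ln2-1$. When the objectives disagree, the conflict is small relative to the ranks involved. The utilitarian rule raises the worst rank by a fraction of order $1/\ln N$. The best maximin matching raises the total rank by a fraction of order $1/\ln^2N$.

We have not proved a rate of convergence. Several error terms decay only logarithmically, so the constant should not be read as a prediction for small markets. It would also be interesting to determine the probability of agreement under correlated preferences and in many-to-one markets.

## References

- I. Ashlagi, M. Braverman, G. Zhao. Welfare distribution in two-sided random matching markets. arXiv:2302.08599, 2023.
- I. Ashlagi, Y. Kanoria, J. Leshno. Unbalanced random matching markets: The stark effect of competition. *J. Political Economy* 125, 2017.
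- A. Athanasopoulos, A.-M. George, C. Dimitrakakis. Probably correct optimal stable matching under two-sided uncertainty. arXiv:2607.04824, 2026.
- S. Basu. Competing bandits in matching markets via super stability. arXiv:2506.15926, 2025.
- F. Cooper, D. Manlove. Two-sided profile-based optimality in the stable marriage problem. arXiv:1905.06626, 2019.
- S. Das, E. Kamenica. Two-sided bandits and the dating market. *IJCAI*, 2005.
- P. Desai, Rasheed M, G. Ghalme, S. Gujar. Fair stable matching: A Nash social welfare approach. arXiv:2609.02354, 2026.
- D. Gale, L. Shapley. College admissions and the stability of marriage. *Amer. Math. Monthly* 69, 1962.
- D. Gusfield. Three fast algorithms for four problems in stable marriage. *SIAM J. Comput.* 16, 1987.
- D. Gusfield, R. Irving. *The Stable Marriage Problem: Structure and Algorithms*. MIT Press, 1989.
- W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58, 1963.
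- H. Hosseini, D. Zhang. Bandit learning in matching markets: Utilitarian and Rawlsian perspectives. arXiv:2412.00301, 2024.
- R. Irving, P. Leather, D. Gusfield. An efficient algorithm for the "optimal" stable marriage. *J. ACM* 34, 1987.
- D. Knuth. *Mariages stables*. Presses de l'Université de Montréal, 1976.
- D. Knuth, R. Motwani, B. Pittel. Stable husbands. *Random Structures & Algorithms* 1, 1990.
- L. Liu, H. Mania, M. Jordan. Competing bandits in matching markets. *AISTATS*, 2020.
- D. McVitie, L. Wilson. The stable marriage problem. *Comm. ACM* 14, 1971.
- B. Pittel. The average number of stable matchings. *SIAM J. Discrete Math.* 2, 1989.
- B. Pittel. On likely solutions of a stable marriage problem. *Ann. Appl. Probab.* 2, 1992.
- L. Wilson. An analysis of the stable marriage assignment algorithm. *BIT* 12, 1972.

## A Additional Proofs

### A.1 Proof of Lemma 1

Generate the lists from independent uniform variables $X_{ab},Y_{ba}\in[0,1]$, with smaller values preferred. Bernstein's inequality shows that w.o.p. every pair satisfies

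$$
|r_a(b)-NX_{ab}|\le L\sqrt{NX_{ab}}+L^2,
$$

and likewise for the arms. For a matching $m$, put

$$
x_a=X_{a,m(a)},\qquad y_b=Y_{b,m(b)},\qquad \xi=\sum_ax_a,\qquad\sigma=\sum_by_b .
$$

By Cauchy–Schwarz, w.o.p. every matching satisfies

$$
|P(m)-\xi|\le L\sqrt\xi+L^2,\qquad |Q(m)-\sigma|\le L\sqrt\sigma+L^2. \tag{6}
$$

Let $\ell=\lceil N^{3/4}\rceil$. Fix $m$ and condition on its stability. We show that the following hold w.o.p.

- **(a)** We have $\xi\ge N/(5(\sigma+1))$, and at most $\ell/2$ agents have $x_a\le\ell/(4N(\sigma+1))$.
- **(b)** If $\sigma\ge2$, then $\max_ax_a\le L^2/\sigma$ and $\xi=(N/\sigma)\big(1+O(1/\sigma+L^3/\sqrt N)\big)$. The same holds with the sides exchanged.
- **(c)** If $\sigma\ge N^{0.44}$, then $|S_a(m)|=\sigma+O(L\sqrt\sigma)$ for every $a$.
- **(d)** If $\sigma\le3\sqrt N$, then the conclusions of (R3) hold.

A union bound over $m$ multiplies the conditional failure probability by the expected number of stable matchings. So by (F3), w.o.p. these statements hold for all stable matchings. Together with (6), statement (a) gives (R1), statements (b) and (c) give (R2), and statement (d) gives (R3). The relative errors in (R2) are $O(LN^{-0.22})=o(\varepsilon)$.

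**Proof of (a) and (b).** Conditionally on stability, $(x,y)$ has density proportional to
$$\prod_a\prod_{b\ne m(a)}(1-x_ay_b).$$
Given $y$, the $x_a$ are therefore independent, with densities proportional to $g_a(t)=\prod_{b\ne m(a)}(1-ty_b)$. These functions satisfy

$$
(1-t)^\sigma\le g_a(t)\le\min\{1,e^{-(\sigma-1)t}\}.
$$

Each normalized density is thus at most $\sigma+1$. In particular, $x_a\ge1/(2(\sigma+1))$ with probability at least $1/2$, and $x_a\le\ell/(4N(\sigma+1))$ with probability at most $\ell/(4N)$. Chernoff bounds give (a).

For $\sigma\ge2$, the same estimates give $\mathbb P(x_a>L^2/\sigma\mid y)\le3e^{-L^2/2}$ and

$$
\frac{\sigma-1}{(\sigma+1)(\sigma+2)}\le\mathbb E[x_a\mid y]\le\frac{\sigma+1}{(\sigma-1)^2}.
$$

Hoeffding's inequality, applied to the variables $\min\{x_a,L^2/\sigma\}$, gives (b).

**Proof of (c).** Fix $(x,y)$ satisfying (a) and (b). The pairs $(X_{ab},Y_{ba})$ with $b\ne m(a)$ are independent. Each is uniform on the unit square with $[0,x_a)\times[0,y_b)$ removed. So $b\in S_a(m)$ with probability

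$$
\frac{y_b(1-x_a)}{1-x_ay_b}\in[y_b(1-x_a),\,y_b].
$$

By (b), the mean of $|S_a(m)|$ is $\sigma+O(L^2)$. Bernstein's inequality gives (c).

**Proof of (d).** Keep the same conditioning. Statements (a) and (b), together with $\xi\le N$, give $\xi=\Theta(N/(\sigma+1))$. Hence $\xi=\Omega(\sqrt N)$, and the exchanged form of (b) gives $\max_by_b\le1/2$.

Call an agent $a\ne m(b)$ *willing* for $b$ if $X_{ab}<x_a$. These events are independent, with probabilities

$$
\frac{x_a(1-y_b)}{1-x_ay_b}\in[x_a/2,\,x_a].
$$

An arm has no willing agent with probability at most $e^{-(\xi-1)/2}$. So all next agents exist w.o.p. In the estimates below, an arm with no next agent has an empty segment and ends the trail.

Given the set of agents after $m(b)$ on $b$'s list, and given which of them are willing, their order is uniform. Let $V$ count the willing agents other than $a$. As $V$ is a sum of independent indicators,
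$$\frac1{1+\mathbb EV}\le\mathbb E\frac1{1+V}\le\frac1{\mathbb EV}.$$
The first inequality is Jensen's. The second follows by integrating $\mathbb E\,t^V\le e^{-(1-t)\mathbb EV}$ over $t\in[0,1]$. Therefore, for $a\ne m(b)$,

$$
\mathbb P(\operatorname{next}_m(b)=a)\ge\frac{x_a}{2(1+\xi)},\qquad
\mathbb P(a\text{ is in the segment of }b)\le\frac2{\xi-2}. \tag{7}
$$

Reveal the trail one arm at a time. Each step uses fresh independent variables. By (a), the partners of the first $\ell$ arms have total $x$-value at least $\ell^2/(8N(\sigma+1))$. By (7), each later step ends the trail with probability $\Omega(\ell^2/N^2)$. So the trail has more than $2\ell+1$ arms with probability $e^{-\Omega(N^{1/4})}$.

Again by (7), the number of the first $2\ell+1$ segments that contain a given agent is dominated by a binomial variable with mean $O(N^{1/4})$. It is at most $N^{0.3}$ w.o.p. A union bound over agents proves (d). $\square$

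### A.2 Proof of Lemma 5

**Part 1.** Let $r=\lfloor\sqrt N(L+x)\rfloor$ and $k=k(v)$. Then

$$
\mathbb P(H_a(v)>x)=\prod_{i=0}^{k-1}\Big(1-\frac r{N-i}\Big)=e^{-kr/N+o(1)}.
$$

Since $kr/N=L+v+x+o(1)$ locally uniformly, part 1 follows.

The location of the minimum of a prefix is uniform and independent of its value. So for bounded $v<v'$,

$$
\mathbb P\big(H_a(v)>H_a(v')>x\big)=\Big(1-\frac{k(v)}{k(v')}\Big)\mathbb P(H_a(v')>x)=o(1/N). \tag{8}
$$

**Part 2.** By (8), a given agent violates the claim with probability at most

$$
\mathbb P(H_a(v-\eta)>x)-\mathbb P(H_a(v+\eta)>x)+o(1/N).
$$

This is $o(1/N)$ by part 1.

**Part 3.** Part 1 and the independence of the rows show that both maxima are tight, so we may restrict them to a bounded interval. By (8), the probability that they differ and are attained by the same agent is $o(1)$. Otherwise, two distinct agents have heights in that interval within $\gamma$ of each other. By part 1 and independence, this has probability $O(\gamma)+o(1)$.

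**A second-moment bound.** Let $E_a$ be the event that the third smallest of the first $k(-w)$ entries in row $a$ exceeds $r$. Put $p_a=\mathbb P(E_a\mid\mathcal G)$. We claim that

$$
\mathbb E\,p_a^2\le N^{-2+o(1)}. \tag{9}
$$

Among the first $k(w)$ entries, let $J$ count those below that third smallest entry, and let $V$ count those that are at most $r$. Then $E_a=\{V\le J\}$. The variable $J$ is $\mathcal G$-measurable. The variable $V$ is independent of $\mathcal G$ and is hypergeometric with mean $\lambda=L+O(1)$.

Convex functions of a hypergeometric variable have expectation at most their expectation under the corresponding binomial law [Hoeffding, 1963, Theorem 4]. So for $0<t<1$,

$$
p_a\le t^{-J}\,\mathbb E\,t^V\le t^{-J}e^{-\lambda(1-t)}.
$$

Put $\theta=1-k(-w)/k(w)=O(1/L)$. If $J\ge j+2$, then at least $j$ of the $j+2$ smallest entries lie beyond the first $k(-w)$ places. This has probability at most $\binom{j+2}2\theta^j$. Taking $t=L^{-1/4}$ gives

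$$
\mathbb E\,p_a^2\le e^{-2\lambda(1-t)}\,t^{-4}\sum_{j\ge0}\binom{j+2}2\Big(\frac\theta{t^2}\Big)^j=N^{-2+o(1)},
$$

which is (9).

**Part 4.** Let $E_a'=\bigcup_j\{H_a(v_j)>x_j\}$. By (8), the intersection of any subfamily of these events differs from $\{H_a(\max v_j)>\max x_j\}$ by probability $o(1/N)$, where the maxima run over the subfamily. Inclusion–exclusion and part 1 give $N\,\mathbb P(E'_a)\to\nu$, where $\nu$ is the intensity mass of
$$\bigcup_j(v_j,\infty)\times(x_j,\infty).$$

The variables $p'_a=\mathbb P(E'_a\mid\mathcal G)$ are independent and identically distributed. With $x=\min_jx_j$, they satisfy $p_a'\le p_a$. By (9), $\sum_ap'_a\to\nu$ and $\sum_a(p'_a)^2\to0$ in probability. The rows are conditionally independent given $\mathcal G$, so

$$
\mathbb P\big(A_N(v_j)\le x_j\ \forall j\mid\mathcal G\big)=\prod_a(1-p_a')\ \to\ e^{-\nu}=\mathbb P\big(A(v_j)\le x_j\ \forall j\big).
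$$

**Part 5.** Let $\mathcal T$ be the given set. By Cauchy–Schwarz and (9), the probability that $E_a$ occurs for some $a\in\mathcal T$ is at most

$$
\mathbb E\sum_{a\in\mathcal T}p_a\le\Big(3N^{3/4}\sum_a\mathbb E\,p_a^2\Big)^{1/2}\le N^{-1/8+o(1)}.\qquad\square
$$
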